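\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,left=3.2cm,right=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,paralist}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
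\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Uniformly most powerful inference for relevant deviations]{Is there a best way to detect and date a relevant deviation? Uniformly most powerful inference for a gradually varying mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deviation of a gradually varying mean from its historical level is called relevant if it exceeds a given threshold. In the model $X_i=\mu(i/n)+\eps_i$ with dependent errors, we ask how well one can decide whether such a deviation occurs, and determine when it first does. In nonparametric problems of this kind, optimality usually means a minimax property or a bound attained up to a constant. We show that both problems have solutions which are asymptotically optimal in the sense of Neyman and Pearson. First, we construct a test whose level requires no smoothness in the monitoring period and whose power matches that of the Gaussian likelihood ratio test which knows the alternative. Such a test exists on a H\"older neighbourhood of a boundary point of the null hypothesis if and only if no extremal point is flat. Second, we construct an honest confidence set for the time of the first relevant deviation. Suppose that the mean crosses the threshold like a power function with unknown exponent $\kappa\ge 1/2$. Then, under Gaussian errors, no honest set has asymptotically smaller probabilities of false coverage, even if it is tailored to the true mean. For $\kappa<1/2$ no confidence set has this property.
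\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Much of change point analysis concerns a mean that jumps between constant levels \citep[see][for a review]{AH13}. In applications such as climatology the mean is more likely to drift, and small drifts are of no consequence. This has led to tests for \emph{relevant} deviations in the model
\begin{equation}\label{model}
X_i=\mu(i/n)+\eps_i,\qquad i=1,\dots,n,
\end{equation}
see \citet{DW19} and \citet{BDH21}. Let $[0,x_0]$ be a reference period, let $g(\mu)=x_0^{-1}\int_0^{x_0}\mu(t)\diff t$, and let $d=\mu-g(\mu)$ be the deviation on the monitoring period $I=(x_0,1]$. For a threshold $\Delta>0$, \citet{BDH21} pose two problems. The first is to test
\begin{equation}\label{hyp}
H_0: d_\infty=\sup_{t\in I}|d(t)|\le\Delta\qquad\text{vs.}\qquad H_1:d_\infty>\Delta .
\end{equation}
The second is to determine the time of the first relevant deviation,
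\begin{equation}\label{tstar}
t^*=\inf\{t\in I:|d(t)|\ge\Delta\}.
\end{equation}

Their test rests on a Gumbel approximation involving the set $\Ec$ of points at which $|d|$ is maximal. The approximation is exact if $\Ec$ has positive Lebesgue measure, and is only a bound if the extremal points are isolated. \citet{BD25} propose a multiscale test which needs less smoothness, \citet{H26} allows a time-varying long-run variance and isolated extremal points, and \citet{B26} develops self-normalization for supremum-type hypotheses in functional time series. Estimators of $t^*$ are given by \citet{BDH21} and \citet{BD25} under the condition $\Delta-|d(t^*-x)|\sim cx^\kappa$ as $x\downarrow0$. Their error bounds exceed $n^{-1/(2\kappa+1)}$ by a logarithmic factor, even if the tuning parameter is matched to $\kappa$, and come without confidence sets. Related onset times are estimated by \citet{MBS13}, \citet{VD15} and \citet{HNS26}.

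These results leave open how much further the procedures can be improved. There is an obvious limit. For Gaussian errors, no test of level $\alpha$ has more power at $\mu$ than the likelihood ratio test of the nearest null function against $\mu$. As a function of $\mu$, this bound is called the \emph{power envelope}. One does not expect a single test to attain it, because the likelihood ratio test depends on $\mu$. It is already unattainable for the hypothesis that two normal means are both non-positive, and the corresponding bound of \citet{P61} is unattainable for two-sided confidence sets for one normal mean.

The purpose of this paper is to show that the envelope \emph{is} asymptotically attainable in both problems, and to determine when.
\begin{compactitem}
\item For \eqref{hyp}, an asymptotically uniformly most powerful test exists near a boundary point of smoothness $\beta$ if and only if, at each extremal point, some derivative of order $1\le j<\beta$ is non-zero. For $\beta>2$ this is the generic case. It never occurs if $\Ec$ has positive measure.
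\item For \eqref{tstar}, one confidence set is asymptotically uniformly most accurate at all power-type crossings with exponents at least $1/2$. It uses neither the exponents nor the constants, and its coverage requires only that the deviation lasts for a time $1/\log n$. The value $1/2$ cannot be lowered.
\end{compactitem}
The explanation is the same in both cases. The nearest null function differs from $\mu$ only on a shrinking set, and the regularity of $\mu$ allows this difference to be extrapolated from a much larger neighbourhood. A vanishing fraction of the data therefore suffices to learn the likelihood ratio test, which is then carried out on the remaining data. Regularity is used to choose the test, but not to justify its level.

The closest optimality results that we know of are of two types. Minimax rates or constants for sup-norm alternatives and functional inequalities are obtained by \citet{LT00}, \citet{DS01} and \citet{C18}. For testing at a point, \citet{A15} shows that minimax adaptation to an unknown exponent costs an iterated logarithm. Bounds that are specific to the true function are used by \citet{CLX13} and \citet{CCZ24}, whose confidence intervals under shape constraints attain them up to a constant factor, and by \citet{AK18}, who use them to assess intervals for linear functionals. In the present paper the factor is one. Two ingredients of the construction are classical: choosing a test on one part of the sample \citep{Cox75}, and testing between convex sets along their shortest connecting vector \citep[see][]{GJN15}.

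Section~\ref{sec2} contains the assumptions and a family of tests whose level is guaranteed. Section~\ref{sec3} treats the hypotheses \eqref{hyp}, with and without a known bound on the smoothness of $\mu$. Section~\ref{sec4} is concerned with $t^*$. The proofs are given in the appendix.

We write $\lambda$ for Lebesgue measure, $\Phi$ for the standard normal distribution function and $x_+=\max(x,0)$. Limits refer to $n\to\infty$ unless stated otherwise.

\section{The power envelope and mathematical preliminaries}\label{sec2}

Fix $x_0\in(0,1)$, $\Delta>0$ and $\alpha\in(0,1/2)$, and put $z=\Phi^{-1}(1-\alpha)$. Let $\Mc$ be the set of all $\mu:[0,1]\to\R$ whose total variation on $[0,x_0]$ is at most $V$. The constant $V$ is arbitrary and is not used by any procedure. No condition is imposed on $\mu$ in the monitoring period. For the errors we adopt the condition of \citet{BDH21}, which is in force throughout.

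\begin{assumption}\label{ass:err}
The errors are centered, have finite fourth moments, and satisfy $\eps_i=G(\dots,\eta_{i-1},\eta_i)$ for an i.i.d.\ sequence $(\eta_i)_{i\in\mathbb Z}$. If $\eps_i^*$ is obtained by replacing $\eta_0$ with an independent copy, then $\delta_4(i)=(\E|\eps_i-\eps_i^*|^4)^{1/4}=O(\chi^i)$ for some $\chi\in(0,1)$. The long-run variance $\sigma^2=\sum_{i\in\mathbb Z}\E\eps_0\eps_i$ is positive.
\end{assumption}

By \emph{Gaussian errors} we mean independent $N(0,\sigma^2)$ errors. Bounds for arbitrary procedures are proved in this case, and these procedures may know $\sigma$.

A hypothesis is a set $\Cc$ of functions on $I$. Tests $\phi_n$ have \emph{asymptotic level} $\alpha$ if
\[
\limsup_{n\to\infty}\ \sup\{\E_\mu\phi_n:\mu\in\Mc,\ d\in\Cc\}\le\alpha .
\]
Define
\[
\|f\|_n^2=\sum_{i/n\in I}f(i/n)^2,\qquad D_n(\mu)=\sigma^{-1}\inf_{\nu\in\Cc}\|d-\nu\|_n .
\]
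Replacing $\mu$ on $I$ by $g(\mu)+\nu$ gives an element of $\Mc$ with deviation $\nu$. For Gaussian errors, the Neyman--Pearson lemma thus shows that all tests of asymptotic level $\alpha$ satisfy
\begin{equation}\label{env}
\E_\mu\phi_n\le\Phi(D_n(\mu)-z)+o(1)\qquad\text{uniformly in }\mu\in\Mc .
\end{equation}
We say that $\phi_n$ \emph{attains the envelope} on $\Uc\subset\Mc$ if, for every $\epsilon>0$,
\[
\E_\mu\phi_n\ge\Phi(D_n(\mu)-z)-o(1)\qquad\text{uniformly in }\mu\in\Uc\text{ with }D_n(\mu)\ge\epsilon .
\]
The restriction $D_n\ge\epsilon$ only disregards sequences of alternatives against which no test has non-trivial power.

Our procedures are based on block means. Let
\[
\ell=\lceil\log^2n\rceil,\qquad m=\ell^2,\qquad q=\lceil\log\log n\rceil,\qquad\gamma_n=n^{-1/2}\log n,
\]
and consider the blocks $(t_{j-1},t_j]$, where $t_j=jm/n$ and $1\le j\le N=\lfloor n/m\rfloor$. A bar with index $j$ denotes the average over the last $m-\ell$ design points of block $j$. Put $\tilde X_j=\bar X_j+U_j/n$, where the $U_j$ are independent standard normal variables generated by the statistician. This perturbation only serves to make the blocks nearly independent in total variation. If $N_0$ blocks lie in $[0,x_0]$, define
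\[
\hat g=\frac1{N_0}\sum_{j=1}^{N_0}\tilde X_j,\qquad
\hat\sigma^2=\frac{m}{2(N_0-1)}\sum_{j=1}^{N_0-1}(\tilde X_{j+1}-\tilde X_j)^2,\qquad Y_j=\tilde X_j-\hat g .
\]
The estimator $\hat\sigma^2$ is of the type proposed by \citet{WZ07}. Among the blocks contained in $I$, those whose index is a multiple of $q$ are the \emph{pilot blocks} $\Pc$, and the others are the \emph{test blocks} $\Tc$. Let $\Gc$ be the $\sigma$-field generated by the $\tilde X_j$ with $j\notin\Tc$.

Write $|u|_p$ for the $p$-norm of a vector. We call $u\in\R^{\Tc}$ \emph{admissible} if $0<|u|_\infty\le|u|_2/\log n$. For admissible $u$ let
\begin{equation}\label{T}
T(u,\Cc)=\frac{\sqrt m}{\hat\sigma|u|_2}\Big\{\sum_{j\in\Tc}u_jY_j-\sup_{\nu\in\Cc}\sum_{j\in\Tc}u_j\bar\nu_j-\gamma_n|u|_1\Big\},
\end{equation}
and let $T(u,\Cc)=-\infty$ otherwise.

\begin{proposition}\label{prop:level}
We have $\pr_\mu(T(u,\Cc)>z)\le\alpha+o(1)$, uniformly over all hypotheses $\Cc$, all $\Gc$-measurable vectors $u$ and all $\mu\in\Mc$ with $d\in\Cc$.
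\end{proposition}

The weights may therefore be derived from any working assumption on $\mu$. If the assumption is wrong, only the power is affected.

\section{A uniformly most powerful test}\label{sec3}

Fix $\beta>1$ and let $k=\lceil\beta\rceil-1$. For a function $f$ on $I$ put
\[
[f]_\beta=\sup_{t\ne t'}\frac{|f^{(k)}(t)-f^{(k)}(t')|}{|t-t'|^{\beta-k}},\qquad
\|f\|_{(\beta)}=\sum_{j=0}^k\sup_I|f^{(j)}|+[f]_\beta .
\]
Functions of finite norm are extended to $[x_0,1]$ by continuity. The smoothness assumed by \citet{BDH21} corresponds to $\beta=3$. We consider two versions of the null hypothesis in \eqref{hyp}:
\[
\Cc_0=\{\nu:|\nu|\le\Delta\text{ on }I\},\qquad
\Cc_{s,L}=\{\nu\in\Cc_0:[\nu]_s\le L\},\quad 2\le s<\beta .
\]
The second applies if a numerical bound $L$ is known. Smoothness without such a bound leads back to $\Cc_0$, because the values of any $\nu\in\Cc_0$ at the design points can be interpolated by a smooth element of $\Cc_0$.

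Let $\hat d$ be the local polynomial estimator of degree $k$, with uniform kernel and bandwidth $b_n=n^{-1/(2\beta+1)}$, computed from $(t_j,Y_j)_{j\in\Pc}$. Put $\rho_n=b_n^\beta\log n$. For $\Cc=\Cc_0$ or $\Cc=\Cc_{s,L}$, let $\hat u$ be the shortest vector in the compact convex set
\[
\Kc=\big\{(y_j-\bar\nu_j)_{j\in\Tc}:\ \nu\in\Cc,\ |y_j-\hat d(t_j)|\le\rho_n\text{ for all }j\in\Tc\big\}.
\]
For $\Cc_0$ this is simply $\hat u_j=\sgn(\hat d(t_j))\,(|\hat d(t_j)|-\Delta-\rho_n)_+$. We reject whenever
\begin{equation}\label{test}
T(\hat u,\Cc)>z .
\end{equation}
The first result says that, at every smooth alternative, this test is as powerful as the likelihood ratio test for a hypothesis that is larger by $2\rho_n$ in the sup-norm.

\begin{theorem}\label{thm:oracle}
Let $\Cc=\Cc_0$ or $\Cc=\Cc_{s,L}$, and put
\[
D_n'(\mu)=\sigma^{-1}\inf_{\nu\in\Cc}\big\|(|d-\nu|-2\rho_n)_+\big\|_n .
\]
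The test \eqref{test} has asymptotic level $\alpha$. For all $M,\epsilon>0$, its power is at least $\Phi(D_n'(\mu)-z)-o(1)$, uniformly over $\mu\in\Mc$ with $\|d\|_{(\beta)}\le M$ and $D_n'(\mu)\ge\epsilon$.
\end{theorem}

Whether the enlargement matters is decided at the extremal points. Let $d_0$ satisfy $\|d_0\|_{(\beta)}<\infty$ and $\sup_I|d_0|=\Delta$, and define
\[
\Ec=\{t\in[x_0,1]:|d_0(t)|=\Delta\},\qquad
\Uc_r=\{\mu\in\Mc:\|d-d_0\|_{(\beta)}\le r\}.
\]
A point $t\in\Ec$ is called \emph{flat} if $d_0^{(j)}(t)=0$ for $j=1,\dots,k$. Note that the neighbourhood $\Uc_r$ does not shrink with $n$.

\begin{theorem}\label{thm:ump}
Let $\Cc=\Cc_0$.
\begin{compactenum}[(1)]
\item If no point of $\Ec$ is flat, then the test \eqref{test} attains the envelope on $\Uc_r$ for some $r>0$.
\item If some point of $\Ec$ is flat and the errors are Gaussian, then for every $r>0$, no test of asymptotic level $\alpha$ attains the envelope on $\Uc_r$.
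\end{compactenum}
\end{theorem}

In case (1) and for Gaussian errors, it follows from \eqref{env} that \eqref{test} is asymptotically uniformly most powerful. The competing tests are not required to be unbiased, invariant or of a particular form.

\begin{remark}~
\begin{compactenum}[(i)]
\item For $\beta=3$, case (1) means that $d_0'$ and $d_0''$ have no common zero in $\Ec$. The functions for which they have no common zero at all form an open and dense set. On the other hand, every accumulation point of $\Ec$ is flat, so $\lambda(\Ec)>0$ always belongs to case (2). The proof of (1) uses a margin condition of the kind studied by \citet{AT07}.
\item Suppose that $\beta>2$ and that $\Ec$ consists of interior points with $d_0''\ne0$. For the alternatives $d=(1+an^{-2/5}/\Delta)d_0$ with $a>0$, the envelope converges to $\Phi(D-z)$, where
\[
D^2=\frac{16\,a^{5/2}}{15\,\sigma^2}\sum_{t\in\Ec}\Big(\frac{2}{|d_0''(t)|}\Big)^{1/2}.
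\]
\item If $d\in\Cc$ and $\|d\|_{(\beta)}<\infty$, then $0\in\Kc$ with probability tending to one. The optimal test thus has vanishing rejection probability at every smooth boundary point. It spends its level at the truncations of the alternatives to $[-\Delta,\Delta]$. Closeness to the nominal level at smooth boundary points is therefore not needed for optimal power.
\end{compactenum}
\end{remark}

A known bound on the smoothness can raise the envelope. The next result shows that this envelope is attained as well.

\begin{theorem}\label{thm:holder}
Let $\Cc=\Cc_{s,L}$. Suppose that $[d_0]_s<L$, that $\Ec\subset(x_0,1)$ and that $d_0''\neq0$ on $\Ec$. Then the test \eqref{test} attains the envelope on $\Uc_r$ for some $r>0$. Its power tends to one along every sequence in $\Uc_r$ with $n^{s/(2s+1)}(d_\infty-\Delta)\to\infty$.
\end{theorem}

The tests of \citet{BDH21} rely on smoothness for their level, so they should be compared with the case $s=3$. Their critical values exceed $\Delta$ by at least a multiple of $(nh_n)^{-1/2}$, with a bandwidth satisfying $nh_n^7|\log h_n|\to0$. This is of larger order than $n^{-3/7}$.

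\section{Confidence sets for the time of the first relevant deviation}\label{sec4}

An excursion between two design points cannot be observed, so a lower confidence bound for $t^*$ needs some assumption. We only assume that the deviation does not end at once. For $t\in[x_0,1]$ let
\[
\Cc_t^\pm=\big\{\nu:\ |\nu|\le\Delta\text{ on }(x_0,t),\quad \pm\nu\ge\Delta\text{ on }(t,t+1/\log n)\cap I\big\},
\]
and let $\Mc_n$ consist of all $\mu\in\Mc$ with $t^*\le1$ and $d\in\Cc_{t^*}^+\cup\Cc_{t^*}^-$. Confidence sets $C_n$ are called \emph{honest} if
\[
\liminf_{n\to\infty}\inf_{\mu\in\Mc_n}\pr_\mu(t^*\in C_n)\ge1-\alpha .
\]
As usual, the event $\{t\in C_n\}$ is assumed to be jointly measurable in $t$ and the data. We assess accuracy at mean functions that satisfy a two-sided version, with a remainder, of the condition in Section~5 of \citet{BDH21}.

\begin{assumption}\label{ass:cross}
We have $\mu\in\Mc$, $t^*\in(x_0,1)$ and $\sup_{(x_0,t]}|d|<\Delta$ for all $t\in(x_0,t^*)$. After replacing $\mu$ by $-\mu$ if necessary, $d(t^*)=\Delta$ and
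\[
d(t^*\pm x)=\Delta\pm c_\pm x^{\kappa_\pm}\{1+O(x^\varrho)\},\qquad x\downarrow0,
\]
for some positive constants $c_\pm$, $\kappa_\pm$ and $\varrho$.
\end{assumption}

If $\|d\|_{(\beta)}<\infty$ for some $\beta>1$, then by Sard's theorem the assumption holds with $\kappa_\pm=1$ for almost every $\Delta$ between $|d(x_0)|$ and $d_\infty$. With $Z$ standard normal, define
\[
h_\pm=\Big\{\frac{(2\kappa_\pm+1)\sigma^2}{c_\pm^2n}\Big\}^{1/(2\kappa_\pm+1)},\qquad
\Lc_n=\sum_{\pm}h_\pm\,\E\big[(z+Z)_+^{2/(2\kappa_\pm+1)}\big].
\]
The following lower bound is the argument of \citet{P61} in the present model.

\begin{proposition}\label{prop:pratt}
Let the errors be Gaussian and let Assumption~\ref{ass:cross} hold. All honest sets $C_n$ satisfy
\[
\liminf_{n\to\infty}\pr_\mu(t^*\pm xh_\pm\in C_n)\ge\Phi(z-x^{\kappa_\pm+1/2})\qquad\text{for all }x>0,
\]
and $\lim_{K\to\infty}\liminf_{n\to\infty}\E_\mu\min\{\lambda(C_n)/\Lc_n,K\}\ge1$.
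\end{proposition}

Accordingly, we say that $C_n$ \emph{attains the envelope at} $\mu$ if, for both signs,
\begin{equation}\label{attain}
\limsup_{n\to\infty}\pr_\mu(t^*\pm xh_\pm\in C_n)\le\Phi(z-x^{\kappa_\pm+1/2})\qquad\text{for all }x>0 .
\end{equation}
The likelihood ratio test for a candidate $t$ uses the weights $d-\Delta$ between $t^*$ and $t$. To reproduce it we must learn the exponents, and also $t^*$ itself with an error $o(h_\pm)$. For this we use the identity
\begin{equation}\label{ibp}
\int(x+y)\varphi'(x)\,(x+y)^\kappa\diff x=-(\kappa+1)\int\varphi(x)\,(x+y)^\kappa\diff x,\qquad|y|<1,
\end{equation}
where $\varphi\ge0$ is a fixed, non-zero, smooth function with support in $[1,2]$. If the factor $(x+y)^\kappa$ is replaced by data, \eqref{ibp} becomes a linear equation for $(y,\kappa)$. This is the method of modulating functions \citep{S57}. Put $J=\lceil\sqrt{\log n}\,\rceil$.

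\begin{alg}\label{alg}~
\begin{compactenum}[1.]
\item \emph{Screening.} A \emph{window} is a run $W$ of at least $\sqrt n\log n$ consecutive pilot blocks. Let $S(W)=(m/|W|)^{1/2}\sum_{j\in W}(Y_j-\Delta)$. Call $W$ \emph{high} if $S(W)>\log n$ and \emph{low} if $S(W)<-\log n$. Let $\hat\Sc$ be the set of all $t\in[x_0,1]$ such that no window in $(x_0,t)$ is high, for $Y$ or for $-Y$, and no window in $(t,t+1/\log n)$ is low.
\item \emph{Scales.} Let $\tilde t_-=\inf\hat\Sc$ and $\tilde t_+=\sup\hat\Sc$. Let $\tilde w_+$ be the infimum of all $w$ such that $(\tilde t_+,\tilde t_++w)$ contains a high window. Let $\tilde w_-$ be the infimum of all $w$ such that $(\tilde t_--w,\tilde t_-)$ contains a low window. Let $w_\pm$ be the smallest integer power of $2^J$ with $w_\pm\ge2^J\tilde w_\pm$, and put $\tau_\pm=w_\pm\lfloor\tilde t_\pm/w_\pm\rfloor$.
\item \emph{Extrapolation.} On each side, let $F_H(\psi)=\sum_{j\in\Pc}\psi(\pm(t_j-\tau_\pm)/H)(Y_j-\Delta)$ and
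\[
A_H=\frac{F_H(x\varphi'(x))}{F_H(\varphi)},\qquad B_H=\frac{F_H(\varphi')}{F_H(\varphi)},\qquad
\hat y_H=\frac{A_{2H}-A_H}{B_H-B_{2H}/2}.
\]
With $H_i=4^{J+i}w_\pm$, put
\[
\hat t_\pm=\tau_\pm\mp\frac1J\sum_{i=1}^JH_i\,\hat y_{H_i},\qquad
\hat\kappa_\pm=\max\big\{\tfrac12,\,-1-A_{H_J}-\hat y_{H_J}B_{H_J}\big\}.
\]
Let $\hat t=\hat t_+$ if $\tilde w_+\le\tilde w_-$, and $\hat t=\hat t_-$ otherwise.
\item \emph{Testing.} For $j\in\Tc$, put $u_j^t=(t_j-\hat t)^{\hat\kappa_+}$ if block $j$ lies in $(\hat t,t)$, put $u_j^t=-(\hat t-t_j)^{\hat\kappa_-}$ if it lies in $(t,\hat t)$, and put $u^t_j=0$ otherwise. Let
\[
\hat C^+=\{t\in\hat\Sc:T(u^t,\Cc_t^+)\le z\}.
\]
If a quantity in Step 2 or 3 is undefined, let $\hat C^+=\hat\Sc$.
\item Obtain $\hat C^-$ by applying Steps 1--4 to $-Y$, and return $\hat C_n=\hat C^+\cup\hat C^-$. The point estimate $\hat t$ is taken from the first of the two runs in which it is defined, and equals $1$ if there is none.
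\end{compactenum}
\end{alg}

\begin{theorem}\label{thm:uma}
The sets $\hat C_n$ are honest. If Assumption~\ref{ass:cross} holds with $\min(\kappa_-,\kappa_+)\ge1/2$, then:
\begin{compactenum}[(1)]
\item $\hat t-t^*=o_\pr(\min(h_-,h_+))$;
\item $\hat C_n$ attains the envelope at $\mu$;
\item $\lim_{K\to\infty}\liminf_{n\to\infty}\pr_\mu(\hat C_n\subset[t^*-Kh_-,t^*+Kh_+])=1$;
\item $\limsup_{n\to\infty}\E_\mu\min\{\lambda(\hat C_n)/\Lc_n,K\}\le1$ for every $K>0$.
\end{compactenum}
\end{theorem}

Ignorance of $\mu$ therefore has no asymptotic cost, not even in the constant. The set is two-sided, yet it uses the one-sided quantile $z$, because the pilot blocks reveal on which side of $t^*$ a false candidate lies. For a smooth crossing with $d'(t^*)\ne0$ the optimal size is
\[
\Lc_n=2\Big\{\frac{3\sigma^2}{n\,d'(t^*)^2}\Big\}^{1/3}\E\big[(z+Z)_+^{2/3}\big].
\]
The set $\hat C_n$ need not be connected. By (3), its convex hull is an honest interval whose length has the optimal order, without a logarithmic factor.

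The condition on the exponents is necessary, even if the mean is known up to a shift. Fix $c_\pm$ and $\kappa_\pm$. For $\vartheta\in(x_0,1)$ let $\mu_\vartheta=0$ on $[0,x_0]$ and
\[
\mu_\vartheta(t)=\big\{\Delta+c_+(t-\vartheta)_+^{\kappa_+}-c_-(\vartheta-t)_+^{\kappa_-}\big\}_+,\qquad t\in I .
\]
This function satisfies Assumption~\ref{ass:cross} with $t^*=\vartheta$.

\begin{theorem}\label{thm:cusp}
Let the errors be Gaussian and let $\min(\kappa_-,\kappa_+)<1/2$. For any honest sets $C_n$, the values $\vartheta$ for which $C_n$ attains the envelope at $\mu_\vartheta$ form a Lebesgue null set.
\end{theorem}

The exponent $1/2$ is the one that separates cusps from regular signals in parametric shift estimation \citep{IH81}. Below it, distant observations carry too little information about the position of the crossing.

\begin{remark}
The results have the following limitations.
\begin{compactenum}[(i)]
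\item The procedures attain the Gaussian envelope for all errors satisfying Assumption~\ref{ass:err}. We do not claim that this is optimal for a given non-Gaussian law.
\item Theorem~\ref{thm:uma} is pointwise in $\mu$ as regards accuracy. Assumption~\ref{ass:cross} is stronger than the one-sided condition of \citet{BDH21}, and excludes a mean that only touches the threshold or stays on it.
\item For exponents below $1/2$ we have not determined the best attainable size.
\item The tuning sequences were chosen to keep the proofs short, and we make no claim about small samples.
\end{compactenum}
\end{remark}

\appendix
\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. They may depend on the quantities fixed in the respective statement, but not on $n$. Inequalities are asserted for sufficiently large $n$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:blocks}
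For each $n$ there are i.i.d.\ centered variables $\zeta_1,\dots,\zeta_N$, with $\E\zeta_1^2\to\sigma^2$ and $\E\zeta_1^4\le C$, that have the following properties.
\begin{compactenum}[(i)]
\item The total variation distance between the laws of $(\sqrt m(\tilde X_j-\bar\mu_j))_{j\le N}$ and $(\zeta_j)_{j\le N}$ tends to zero.
\item Consider at most $n^2$ deterministic vectors $a\in\R^N$ with $|a|_\infty\le n^{-1/4}(\log n)^{-1/2}|a|_2$. With probability tending to one, all of them satisfy $|\sum_ja_j\zeta_j|\le C\sqrt{\log n}\,|a|_2$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $\eps_i'=\E[\eps_i\mid\eta_{i-\ell},\dots,\eta_i]$ and $\zeta_j=\sqrt m(\bar\eps_j'+U_j/n)$. The average $\bar\eps_j'$ depends only on the innovations in block $j$, so the $\zeta_j$ are i.i.d. Conditioning on one further innovation at a time gives
\[
(\E|\eps_i-\eps_i'|^4)^{1/4}\le\sum_{l>\ell}\delta_4(l)\le C\chi^\ell .
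\]
By Theorem~1 of \citet{W07}, $(\E|\sum_{i\le l}\eps_i|^4)^{1/4}\le C\sqrt l\sum_{i\ge0}\delta_4(i)$. Moreover, $l^{-1}\E(\sum_{i\le l}\eps_i)^2\to\sigma^2$ as $l\to\infty$. This proves the claims on the moments.

Given the innovations, the two vectors in (i) are normal with the same covariance matrix $mn^{-2}\mathrm{Id}$. Their total variation distance is therefore at most
\[
n\,\E\Big\{\sum_j(\bar\eps_j-\bar\eps_j')^2\Big\}^{1/2}\le Cn^{3/2}\chi^\ell\to0 .
\]

For (ii), note that $\pr(\max_j|\zeta_j|>n^{1/4})\le CN/n\to0$. Truncation at $n^{1/4}$ changes the mean of $\sum a_j\zeta_j$ by at most $Cn^{-3/4}|a|_1\le Cn^{-1/4}|a|_2$. The truncated summands are bounded by $|a|_2/\sqrt{\log n}$. By Bernstein's inequality, their centered sum exceeds $C\sqrt{\log n}\,|a|_2$ in absolute value with probability at most $n^{-3}$, if $C$ is large. A union bound completes the proof.
\end{proof}

The laws in (i) do not depend on $\mu$. Our procedures are functions of the $\tilde X_j$, and all assertions about them concern probabilities or bounded variables. In analysing them we may thus assume that
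\[
\tilde X_j=\bar\mu_j+\zeta_j/\sqrt m .
\]
The variables $(\zeta_j)_{j\in\Tc}$ are then independent of $\Gc$.

For $\mu\in\Mc$, the estimator $\hat g$ has bias $O(Vm/n)$ and variance $O(1/n)$. Since $\sum_{j<N_0}|\bar\mu_{j+1}-\bar\mu_j|\le V$, the mean function changes $\hat\sigma$ by at most $CV(m/N_0)^{1/2}\to0$. For $\mu=0$, Chebyshev's inequality shows that $\hat\sigma$ is consistent. Hence there are $\epsilon_n\to0$ such that the event
\[
\Omega_0=\{|\hat g-g(\mu)|\le\gamma_n,\ |\hat\sigma-\sigma|\le\epsilon_n\}\in\Gc
\]
has probability tending to one, uniformly on $\Mc$.

\begin{proof}[Proof of Proposition~\ref{prop:level}]
For admissible $u$ let $Z(u)=\sum u_j\zeta_j/|u|_2$. Since $\sum|u_j|^3/|u|_2^3\le1/\log n$, the Berry--Esseen theorem gives
\begin{equation}\label{BE}
\sup_x|\pr(Z(u)\le\sigma x\mid\Gc)-\Phi(x)|\le o(1),
\end{equation}
with a deterministic bound that does not depend on $u$. We have $Y_j=\bar d_j+g(\mu)-\hat g+\zeta_j/\sqrt m$. If $d\in\Cc$, it follows that $\hat\sigma T(u,\Cc)\le Z(u)$ on $\Omega_0$, and \eqref{BE} proves the claim.
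\end{proof}

The same decomposition gives a bound for the power. Define
\[
\Lambda(u)=\frac{\sqrt m}{\sigma|u|_2}\Big\{\sum u_j\bar d_j-\sup_{\nu\in\Cc}\sum u_j\bar\nu_j-2\gamma_n|u|_1\Big\}.
\]
On $\Omega_0$, and for admissible $\Gc$-measurable $u$,
\begin{equation}\label{power}
\begin{gathered}
\hat\sigma T(u,\Cc)\ge Z(u)+\sigma\Lambda(u),\\
\pr_\mu(T(u,\Cc)>z\mid\Gc)\ge\Phi(\Lambda(u)-z)-o(1),
\end{gathered}
\end{equation}
where the remainder is again deterministic and uniform.

Both impossibility results rest on the uniqueness part of the Neyman--Pearson lemma.

\begin{lemma}\label{lem:two}
Let the errors be Gaussian. For each $n$, let $\mu_1,\mu_2,\mu_1^0,\mu_2^0$ be functions that coincide on $[0,x_0]$ and whose mutual distances in $\|\cdot\|_n$ are bounded. Put $e_i=\mu_i-\mu_i^0$. Suppose that $\|e_1\|_n$, $\|e_2\|_n$ and the angle between $e_1$ and $e_2$ are bounded away from zero. Then there are no tests $\phi_n$, even along a subsequence, such that for $i=1,2$
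\[
\E_{\mu_i^0}\phi_n\le\alpha+o(1),\qquad\E_{\mu_i}\phi_n\ge\Phi(\|e_i\|_n/\sigma-z)-o(1).
\]
\end{lemma}

\begin{proof}
Suppose that such tests exist. Let $R_i$ be the likelihood ratio of $\mu_i$ to $\mu_i^0$, and let $\phi^{(i)}=\mathbf 1\{R_i>k_i\}$ be the likelihood ratio test of size $\alpha$. The constants $k_i$ are bounded away from $0$ and $\infty$, and
\[
\E_{\mu_i^0}\big[|\phi^{(i)}-\phi_n|\,|R_i-k_i|\big]=\E_{\mu_i}(\phi^{(i)}-\phi_n)-k_i\E_{\mu_i^0}(\phi^{(i)}-\phi_n)\le o(1).
\]
As $\log R_i$ is normal with variance bounded away from zero, $\phi^{(i)}-\phi_n\to0$ in probability under $\mu_i^0$. The four laws are mutually contiguous, so $\phi^{(1)}-\phi^{(2)}\to0$ in probability under $\mu_1^0$. But these tests are indicators of half-spaces. The first has probability $\alpha$, and the angle between their normals is bounded away from zero. The probability of their symmetric difference is therefore bounded away from zero, a contradiction.
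\end{proof}

\subsection{Proofs for Section \ref{sec3}}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The level follows from Proposition~\ref{prop:level}.

The pilot points are equidistant with spacing $qm/n$. Hence the normalized Gram matrix of the local polynomial fit is uniformly positive definite, also at the boundary. Consequently $\hat d(t)=\sum_{j\in\Pc}\pi_j(t)Y_j$, where the weights reproduce polynomials of degree $k$, vanish for $|t_j-t|>b_n$, and are bounded by $Cqm/(nb_n)$ \citep[Section~1.6]{T09}. They sum to one, so $|\pi(t)|_2$ is of exact order $(qm/(nb_n))^{1/2}$. Since $nb_n\ge n^{2/3}$, Lemma~\ref{lem:blocks}(ii) applies to the vectors $\pi(t_j)$. Thus there is a $\Gc$-measurable subset of $\Omega_0$, of probability tending to one uniformly in $\mu$, on which
\[
\max_{j\in\Tc}|\hat d(t_j)-\bar d_j|\le C\Big\{b_n^\beta+\frac mn+\gamma_n+\Big(\frac{q\log n}{nb_n}\Big)^{1/2}\Big\}\le\frac{\rho_n}4 .
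\]
We argue on this event.

The shortest vector of a convex set satisfies $\langle\hat u,x\rangle\ge|\hat u|_2^2$ for all $x\in\Kc$. We may take $y_j=\bar d_j-2\gamma_n\sgn(\hat u_j)$ and an arbitrary $\nu\in\Cc$ in the definition of $\Kc$. If $\hat u\neq0$, this yields
\begin{equation}\label{lam}
\Lambda(\hat u)\ge\sqrt m\,|\hat u|_2/\sigma .
\end{equation}

Next we bound $|\hat u|_2$ from below. If $\Cc=\Cc_0$, put $v=|d|-\Delta$. If $\Cc=\Cc_{s,L}$, let $\nu$ be the element of $\Cc$ in a representation of $\hat u$ as a point of $\Kc$, and put $v=|d-\nu|$. In this case minimality gives $|\hat u_j|=(|\hat d(t_j)-\bar\nu_j|-\rho_n)_+$. The elements of $\Cc_{s,L}$ have uniformly bounded derivatives. So in both cases $v$ is Lipschitz with a constant $C$, and
\[
(v(t_j)-\tfrac32\rho_n)_+\le|\hat u_j|\le v(t_j)_+,\qquad\|(v-2\rho_n)_+\|_n\ge\sigma D_n'(\mu).
\]
Partition $I$ into intervals of length between $q^2m/n$ and $2q^2m/n$. On each of them $v$ varies by at most $\rho_n/2$. An interval with $n'$ design points contains at least $(1-C/q)n'/m$ test blocks. Summing over the intervals,
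\begin{equation}\label{unorm}
m|\hat u|_2^2\ge(1-C/q)\,\sigma^2D_n'(\mu)^2 .
\end{equation}

It remains to check admissibility. Let $a=\sup_Iv$. If $a\le4\rho_n$, then \eqref{unorm} and $D_n'\ge\epsilon$ give $|\hat u|_\infty/|\hat u|_2\le C\sqrt m\rho_n$. If $a>4\rho_n$, then $v\ge3a/4$ on an interval of length $c\rho_n$, and $|\hat u_j|\ge3a/8$ there. Hence $|\hat u|_\infty/|\hat u|_2\le C(N\rho_n)^{-1/2}$. Both bounds are below $1/\log n$. The theorem follows from \eqref{power}, \eqref{lam} and \eqref{unorm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ump}]
(1) Cover the compact set $\Ec$ by finitely many relatively open intervals, on each of which $|d_0|>\Delta/2$ and $|d_0^{(j)}|\ge2c$ for some $j\in\{1,\dots,k\}$. For small $r$ and all $\mu\in\Uc_r$, we have $|d|<\Delta$ outside these intervals, while on each of them $d$ has constant sign and $|d^{(j)}|\ge c$.

Let $x\le1$, and suppose that one of the intervals contains $n'>j$ design points with $0<|d|-\Delta\le x$. We can select $j+1$ of them at mutual distances at least $cn'/n$. The divided difference of $d$ at these points is at most $Cx(n/n')^j$ in absolute value. It also equals a value of $d^{(j)}/j!$. Therefore $n'\le Cnx^{1/j}$, and the total number of design points with $0<|d|-\Delta\le x$ is at most $C(1+nx^{1/k})$.

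Take $x=\rho_n\log n$. Where $|d|-\Delta>x$, we have $|d|-\Delta-2\rho_n\ge(1-2/\log n)(|d|-\Delta)$. Hence, uniformly on $\Uc_r$,
\[
D_n(\mu)^2\le(1-2/\log n)^{-2}D_n'(\mu)^2+Cx^2(1+nx^{1/k}).
\]
The last term tends to zero, because $k<\beta$ implies $\beta(2+1/k)>2\beta+1$. Now apply Theorem~\ref{thm:oracle}.

(2) Let $t_0$ be flat, say with $d_0(t_0)=\Delta$. Then $d_0(t)\ge\Delta-C|t-t_0|^\beta$. Let $\omega:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
\[
\tilde d(t)=d_0(t)+b_n^\beta\,\omega\big((t-t_0)/(Kb_n)\big),
\]
where the constant $K\geq 1$ is so large that $\|\tilde d-d_0\|_{(\beta)}\le r/2$. There are disjoint intervals $Q,Q'\subset I$ of length $cb_n$ on which $\tilde d\ge\Delta+b_n^\beta/2$. Let $f$ be a rescaled copy of $\omega$ with support in $Q'$ and height $c'b_n^\beta$. Choose $c'\le1/2$ so small that $\|f\|_{(\beta)}\le r/2$.

Let $\mu_1$ and $\mu_2$ vanish on $[0,x_0]$ and equal $\tilde d+f$ and $\tilde d-f$ on $I$. Put $\mu_i^0=\min(\mu_i,\Delta)$ and $e_i=\mu_i-\mu_i^0$. Then $\mu_i\in\Uc_r$, the functions $\mu_i^0$ satisfy the null hypothesis, and $\sigma D_n(\mu_i)=\|e_i\|_n$.

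Since $nb_n^{2\beta+1}=1$, all mutual distances are bounded. On $Q$ the functions $e_1$ and $e_2$ agree and have norm at least $c$, whereas $\|e_1-e_2\|_n=2\|f\|_n\ge c$. If the angle tended to zero along a subsequence, then $\|e_1-a_ne_2\|_n\to0$ for some bounded $a_n$. Restriction to $Q$ would give $a_n\to1$, which is impossible. Lemma~\ref{lem:two} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
The set $\Ec$ is finite. Choose $r$ and disjoint closed intervals around its points so that the following holds for all $\mu\in\Uc_r$: we have $[d]_s\le L'$ for a fixed $L'<L$; outside the intervals $|d|<\Delta$; and on them $|d|>\Delta/2$ and $|d|''\le-c$. For small $r$, the maximizer $\tau_i$ of $|d|$ on the $i$th interval lies in its middle half.

By Theorem~\ref{thm:oracle} and a subsequence argument, it suffices to consider a sequence in $\Uc_r$ along which $D_n'$ is bounded, and to prove
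\begin{equation}\label{goal}
d_\infty-\Delta\le C_1w^s\quad\text{and}\quad D_n\le D_n'+o(1),\qquad\text{where }w=n^{-1/(2s+1)} .
\end{equation}
Note that $\rho_n/w^s=O(n^{-c})$, because $s<\beta$.

Let $\nu\in\Cc_{s,L}$ attain the infimum in $D_n'$, and put $v=d-\nu$, $p=\lceil s\rceil-1$ and $a=s-p$. On any interval of length $w$, the mean of $v^2$ over the design points is at most $C\{\rho_n^2+(nw)^{-1}\}\le Cw^{2s}$. On this interval $v$ differs from its Taylor polynomial of degree $p$ by at most $Cw^s$. The equivalence of norms on polynomials, applied after rescaling to the unit interval, now gives
\begin{equation}\label{interp}
\sup_I|v^{(j)}|\le Cw^{s-j},\qquad j=0,\dots,p .
\end{equation}
The case $j=0$ is the first part of \eqref{goal}. By concavity, $|d|>\Delta$ is then possible only within distance $Cw^{s/2}\le Cw$ of the points $\tau_i$.

With $\omega$ as in the previous proof, let $\omega_K(t)=\sum_i\omega((t-\tau_i)/(Kw))$. For $K=\log n$ define
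\[
\nu_1=d-\omega_Kv=(1-\omega_K)d+\omega_K\nu .
\]
Since $\omega_K=1$ wherever $|d|>\Delta$, we have $|\nu_1|\le\Delta$. Moreover,
\[
\|d-\nu_1\|_n\le\sigma D_n'+C\rho_n(nKw)^{1/2}=\sigma D_n'+o(1).
\]
To bound $[\nu_1]_s$, write
\[
\nu_1^{(p)}=\big\{(1-\omega_K)d^{(p)}+\omega_K\nu^{(p)}\big\}-\sum_{j=1}^p\binom pj\omega_K^{(j)}v^{(p-j)} .
\]
The expression in braces has a H\"older constant of order $a$ that is at most $L+[\omega_K]_a\sup|v^{(p)}|\le L+CK^{-a}$. By \eqref{interp}, $\sup|v^{(p-j)}|\le Cw^{j+a}$ and $[v^{(p-j)}]_a\le Cw^j$. So the $j$th summand has H\"older constant at most $CK^{-j}$. Thus $[\nu_1]_s\le L+o(1)$.

To remove the $o(1)$, let $\nu_2=d-C_1w^s\sgn(d)\,\omega_{K_0}$ with a large constant $K_0$. Then
\[
|\nu_2|\le\Delta,\qquad[\nu_2]_s\le L'+CK_0^{-s}\le(L+L')/2,\qquad\|d-\nu_2\|_n\le C .
\]
Hence $(1-a_n)\nu_1+a_n\nu_2\in\Cc_{s,L}$ for suitable $a_n\to0$. The distance of this function from $d$ is at most $\sigma D_n'+o(1)$, which completes the proof of \eqref{goal}.
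\end{proof}

\subsection{Proofs for Section \ref{sec4}}

Under Assumption~\ref{ass:cross} we take $d(t^*)=\Delta$ without loss of generality.

\begin{proof}[Proof of Proposition~\ref{prop:pratt}]
For $t=t^*+xh_+$, replace $d$ by $\min(d,\Delta-1/n)$ on $(x_0,t]$. For $t=t^*-xh_-$, replace $d$ by $\Delta$ on $[t,t^*]$. Call the resulting mean function $\mu^t$. It belongs to $\Mc_n$, and its first relevant deviation occurs at $t$. Since $nh_\pm\to\infty$,
\[
\frac{\|\mu-\mu^t\|_n^2}{\sigma^2}=\frac{nc_\pm^2(xh_\pm)^{2\kappa_\pm+1}}{(2\kappa_\pm+1)\sigma^2}+o(1)=x^{2\kappa_\pm+1}+o(1).
\]
The test $\mathbf 1\{t\notin C_n\}$ rejects with probability at most $\alpha+o(1)$ under $\mu^t$. The Neyman--Pearson lemma gives the first claim. For the second, observe that
\begin{equation}\label{Lint}
\Lc_n=\sum_\pm h_\pm\int_0^\infty\Phi(z-x^{\kappa_\pm+1/2})\diff x .
\end{equation}
For small $c$, the interval $[t^*-cKh_-,t^*+cKh_+]$ has length at most $K\Lc_n$. Intersect $C_n$ with this interval, apply Fubini's theorem and Fatou's lemma, and let $K\to\infty$.
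\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uma}]
\emph{Coverage.} Let $S_0(W)$ be defined like $S(W)$, with $\bar d_j$ in place of $Y_j$. Note that $m|W|\le n/q$. By Lemma~\ref{lem:blocks}(ii), there is a $\Gc$-measurable event $\Omega_1\subset\Omega_0$, of probability tending to one uniformly on $\Mc$, on which
\begin{equation}\label{win}
|S(W)-S_0(W)|\le C\sqrt{\log n}+\gamma_n\sqrt{n/q}\le\tfrac12\log n
\end{equation}
for all windows, and likewise for $-Y$. If $d\in\Cc_{t^*}^+$, then $t^*\in\hat\Sc$ on $\Omega_1$. Steps 1--3 are $\Gc$-measurable, so Proposition~\ref{prop:level} gives $\pr_\mu(t^*\notin\hat C^+)\le\alpha+o(1)$ uniformly. The case $d\in\Cc_{t^*}^-$ is symmetric. Hence $\hat C_n$ is honest.

From now on let Assumption~\ref{ass:cross} hold with $\kappa_\pm\ge1/2$. In particular, $h_\pm\ge cn^{-1/2}$.

\smallskip
\emph{Screening and scales.} We argue on $\Omega_1$. Put $\bar h_\pm=h_\pm\log^7n$. The pilot blocks in an interval of length $\bar h_\pm$ form a window $W$ with $m|W|\ge cn\bar h_\pm/q$. If $\pm(d-\Delta)\ge c\bar h_\pm^{\kappa_\pm}$ on this interval, then
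\[
\pm S_0(W)\ge cq^{-1/2}(\log n)^{7(\kappa_\pm+1/2)}\ge2\log n .
\]
By \eqref{win}, the intervals $(t^*+\bar h_+,t^*+2\bar h_+)$ and $(t^*+2\bar h_+,t^*+3\bar h_+)$ contain high windows, and every interval of length $\bar h_-$ in $(x_0,t^*-\bar h_-)$ contains a low window. Consequently,
\begin{equation}\label{screen}
t^*\in\hat\Sc\subset[t^*-2\bar h_-,t^*+2\bar h_+],\qquad\tilde w_\pm\le3\bar h_\pm .
\end{equation}

In the run with $-Y$ the screening set is empty. Indeed, the points $t>t^*+2\bar h_+$ are excluded by the same high window. For all other $t$ we have $-d-\Delta\le-c$ on $(t,t+1/\log n)$, which produces a low window for $-Y$. Thus $\hat C_n=\hat C^+$.

Suppose that a window as in Step 2 exists for some $w\le4\bar h_\pm$. It lies within $6\bar h_\pm$ of $t^*$, on the respective side. By \eqref{win}, $1\le|S_0(W)|\le C\sqrt{nw}\,\bar h_\pm^{\kappa_\pm}$. Therefore
\begin{equation}\label{scale}
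c(\log n)^{-14\kappa_\pm}\le\tilde w_\pm/h_\pm\le3\log^7n .
\end{equation}
The number $2^J$ grows faster than every power of $\log n$ and is $n^{o(1)}$. By \eqref{screen} and \eqref{scale}, the pair $(w_\pm,\tau_\pm)$ thus takes one of at most four deterministic values, each of which satisfies
\begin{equation}\label{pair}
h_\pm\le w_\pm\le n^{o(1)}h_\pm,\qquad|\tau_\pm-t^*|\le2w_\pm .
\end{equation}
It suffices to analyse Step 3 for each of these values. This is Le Cam's device of discretizing a preliminary estimator.

\smallskip
\emph{Proof of (1).} Fix a side and a deterministic pair satisfying \eqref{pair}. We omit the subscript of $h$, $\kappa$, $w$ and $\tau$. For $H\in\{H_i,2H_i:1\le i\le J\}$ let $y_H=\pm(\tau-t^*)/H$. Then $|y_H|\le4^{-J}$ and $4^Jh\le H\le n^{o(1)}h$. For each of the three functions $\psi$ in Step 3, and uniformly in $H$, we have on $\Omega_0$
\begin{equation}\label{expand}
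\pm\frac{qm}{nc_\pm H^{\kappa+1}}F_H(\psi)=\int\psi(x)(x+y_H)^\kappa\diff x+\xi_H(\psi)+O(n^{-c}).
\end{equation}
The last term collects the discretization error $O(qm/(nH))$, the remainder $O(H^\varrho)$ from Assumption~\ref{ass:cross}, and the error $O(\gamma_nH^{-\kappa})=O(h^{1/2}\log n)$ caused by $\hat g$. The term $\xi_H(\psi)$ is a deterministic linear combination of those $\zeta_j$, $j\in\Pc$, for which $H<\pm(t_j-\tau)<2H$. It satisfies
\begin{equation}\label{var}
\E\,\xi_H(\psi)^2\le\frac{Cq}{nH^{2\kappa+1}}\le Cq(h/H)^{2\kappa+1}\le Cq(h/H)^2 .
\end{equation}
The last inequality uses $\kappa\ge1/2$.

Both $\hat y_H$ and $-1-A_H-\hat y_HB_H$ are fixed rational functions of the six left-hand sides of \eqref{expand} at the scales $H$ and $2H$. If these are replaced by the integrals, then \eqref{ibp} gives
\[
A_H+y_HB_H=A_{2H}+\tfrac12y_HB_{2H}=-(\kappa+1),
\]
so the two functions take the values $y_H$ and $\kappa$. At $y_H=0$ their denominators do not vanish, because $\int\varphi(x) x^\kappa\diff x>0$ and
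\[
B_H=B_{2H}=-\kappa\int\varphi(x)x^{\kappa-1}\diff x\Big/\!\int\varphi(x)x^\kappa\diff x\ne0 .
\]
Hence both functions are smooth on a fixed neighbourhood of the corresponding point of $\R^6$.

Let $\xi^{(i)}\in\R^6$ contain the noise terms at the scales $H_i$ and $2H_i$. These vectors are centered. They are independent, because $H_{i+1}=4H_i$. By \eqref{var}, $\sum_i\E|\xi^{(i)}|_2^2\le Cq16^{-J}\to0$. It follows that $\hat\kappa_\pm\to\kappa_\pm$ in probability. By Taylor's theorem, with probability tending to one and for all $i$,
\[
H_i\hat y_{H_i}=\pm(\tau-t^*)+H_i\langle a_i,\xi^{(i)}\rangle+O\big(H_i|\xi^{(i)}|_2^2+H_in^{-c}\big),
\]
where the vectors $a_i$ are deterministic and bounded. By \eqref{var}, the linear terms have variance at most $Cqh^2$. Their average is thus $O_\pr(h\sqrt{q/J})=o_\pr(h)$. Furthermore, $H_i\E|\xi^{(i)}|_2^2\le Cq4^{-J}h$ and $H_in^{-c}=o(h)$. This proves $\hat t_\pm-t^*=o_\pr(h_\pm)$.

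If $\kappa_-=\kappa_+$, then $h_-$ and $h_+$ have the same order, and the choice of the side is immaterial. Otherwise their ratio is a constant times a non-zero power of $n$, and by \eqref{scale} the side with the smaller $h_\pm$ is selected. This proves (1).

\smallskip
\emph{Proof of (2).} Fix $\epsilon>0$. We consider $t=t^*+xh_+$ with $\epsilon\le x\le2\log^7n$, and again omit the subscript. The left side is treated in the same way with reversed signs, using that $\hat t-t<1/\log n$ with probability tending to one. In both cases the supremum in \eqref{T} equals $\Delta\sum_ju_j^t$. All remainders below are uniform in $x$.

Put $s_j=(t_j-t^*)/(xh)$. For the test blocks in $(\hat t,t)$, part (1) and the consistency of $\hat\kappa$ give
\[
(xh)^{-\hat\kappa}u_j^t=(s_j)_+^\kappa+o_\pr(1)
\]
uniformly in $j$. For those that lie to the right of $t^*$, we also have $\bar d_j-\Delta=c_+(xh)^\kappa\{s_j^\kappa+o(1)\}$. By the Cauchy--Schwarz inequality, the remaining blocks contribute to $\Lambda(u^t)$ at most
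\[
C\big\{n(|\hat t-t^*|+m/n)^{2\min(\kappa_-,\kappa_+)+1}\big\}^{1/2}=o_\pr(1).
\]
The term involving $\gamma_n$ is at most $C\gamma_n(n|t-\hat t|)^{1/2}=o_\pr(1)$. The test blocks make up a proportion $1-1/q\to1$ of all blocks. Approximating sums by $\int_0^1s^{2\kappa}\diff s$, we obtain
\begin{equation}\label{riem}
|u^t|_2^2=\frac{n(xh)^{2\hat\kappa+1}}{m(2\kappa+1)}\{1+o_\pr(1)\},\qquad
\Lambda(u^t)=x^{\kappa+1/2}\{1+o_\pr(1)\}.
\end{equation}
In particular $|u^t|_\infty/|u^t|_2=O_\pr((Nh)^{-1/2})$, so all these vectors are admissible with probability tending to one. Now \eqref{attain} follows from \eqref{power}.

\smallskip
\emph{Proof of (3) and (4).} Consider the $\Gc$-measurable subset of $\Omega_1$ on which $\hat\kappa\le\kappa+1$ and, for all $1\le x\le2\log^7n$, the vector $u^t$ is admissible and both relative errors in \eqref{riem} are at most $1/2$. Its probability tends to one. Let $K$ be large and $x\in[K,2K]$. By \eqref{screen} we need only consider $x\le2\log^7n$. By \eqref{power} and \eqref{riem}, the inclusion $t\in\hat C^+$ requires
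\[
\sum_ju_j^t\zeta_j\le-cK^{\kappa+1/2}|u^t|_2 .
\]
Given $\Gc$, the left-hand sides are partial sums of one sequence of independent centered variables. By \eqref{riem}, $|u^t|_2$ varies by a bounded factor as $x$ ranges over $[K,2K]$. Kolmogorov's inequality therefore bounds the conditional probability that the last display holds for some such $x$ by $CK^{-2\kappa-1}$. Summing over $K,2K,4K,\dots$ and over both sides proves (3).

For (4), let $I_a=[t^*-ah_-,t^*+ah_+]$. Then
\[
\E_\mu\min\{\lambda(\hat C_n)/\Lc_n,K\}\le\Lc_n^{-1}\int_{I_a}\pr_\mu(t\in\hat C_n)\diff t+K\,\pr_\mu(\hat C_n\not\subset I_a).
\]
By (2), \eqref{Lint} and Fatou's lemma, the first term has upper limit at most one. By (3), the upper limit of the second term tends to zero as $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
We treat the case $\kappa=\kappa_+\le\kappa_-$ and write $h=h_+$. The other case is obtained by reversing the direction of all shifts. By the mean value theorem,
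\[
|\mu_\vartheta(t)-\mu_{\vartheta-h}(t)|\le C\min\{h^\kappa,h|t-\vartheta|^{\kappa-1}\}.
\]
Since $\kappa<1/2$, the function $x^{2\kappa-2}$ is integrable at infinity. Hence
\[
\|\mu_\vartheta-\mu_{\vartheta-h}\|_n^2\le Cnh^{2\kappa+1}\le C .
\]

Let $t=\vartheta+h$, $\mu_1=\mu_\vartheta$ and $\mu_2=\mu_{\vartheta-h}$, and let $\mu_i^0=\mu_i^t$ be as in the proof of Proposition~\ref{prop:pratt}. Under both $\mu_i^0$, the test $\mathbf 1\{t\notin C_n\}$ rejects with probability at most $\alpha+o(1)$. The differences $e_i=\mu_i-\mu_i^0$ satisfy $\|e_i\|_n/\sigma\to i^{\kappa+1/2}$. On $[\vartheta-h,\vartheta]$ the norm of $e_2$ tends to $\sigma$ and that of $e_1$ tends to zero, so their angle is bounded away from zero. All of this is uniform for $\vartheta$ in a compact set $\Theta\subset(x_0,1)$.

Define
\[
f_{n,x}(\vartheta)=\big\{\pr_{\mu_\vartheta}(\vartheta+xh\in C_n)-\Phi(z-x^{\kappa+1/2})\big\}_+ .
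\]
Lemma~\ref{lem:two}, applied to arbitrary sequences in $\Theta$, shows that
\[
f_{n,1}(\vartheta)+f_{n,2}(\vartheta-h)\ge c\qquad\text{for all }\vartheta\in\Theta\text{ and all large }n .
\]
Let $\Theta_0$ be the measurable set of all $\vartheta\in\Theta$ with $f_{n,1}(\vartheta)\to0$ and $f_{n,2}(\vartheta)\to0$. It contains every $\vartheta\in\Theta$ at which the envelope is attained. Integration over $\Theta_0$ gives
\[
c\,\lambda(\Theta_0)\le\int_{\Theta_0}(f_{n,1}+f_{n,2})\diff\lambda+\lambda\big((\Theta_0-h)\setminus\Theta_0\big).
\]
The first term tends to zero by dominated convergence, and the second by the continuity of translations in $L^1$. Hence $\lambda(\Theta_0)=0$. Since $\Theta$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
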